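\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\bf Relationship between Maximum Principle and Dynamic Programming Principle for Risk-Sensitive Control: The Gap in the Second-Order Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

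\maketitle

\noindent{\bf Abstract:}\quad
We study risk-sensitive stochastic control problems with bounded costs and with coefficients whose first two state derivatives are bounded and Lipschitz. The known relation between the value function $V$ and the second-order adjoint process $P$ is the inequality $V_{xx}\le P$, read in the sense of superjets when $V$ is not smooth. We prove that the gap in this inequality obeys a dissipation inequality along the linearized state equation. No smoothness of $V$, convexity or nondegeneracy is needed for this. Under a H\"ormander-type rank condition, it follows that $V$ is almost surely differentiable in the state along an optimal trajectory at all times after the initial one. If the cost grows near the optimal control at least like a power $\gamma<3$ of the $L^1$ distance, then the gap vanishes in all directions reached by the noise if and only if that control is deterministic. This fails for $\gamma=3$. If $V\in C^{1,2}$ has a bounded Hessian, we replace the inequality by an exact identity. We apply the results to kinetic systems, a bang-bang problem and a constrained portfolio problem.

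\vspace{2mm}

\section{Introduction}

The \emph{maximum principle} (MP) describes an optimal control through adjoint processes, and the \emph{dynamic programming principle} (DPP) describes it through the value function. How much do the adjoint processes tell us about the value function? For deterministic systems, see Barron and Jensen \cite{BJ86} and Cannarsa and Frankowska \cite{CF91}. For diffusions, Bensoussan \cite{B82} treated smooth value functions, and Zhou \cite{Z90,Z91} treated nonsmooth ones by means of semijets (see also \cite{YZ99}). Nie et al. \cite{NSW17} and Hu et al. \cite{HJX20} carried these results over to forward-backward systems.

We take up the question for the controlled \emph{stochastic differential equation} (SDE)
\begin{equation}\label{state}
dX_s=f(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s,\qquad X_t=x,
\end{equation}
with the risk-sensitive cost functional
\begin{equation}\label{cost}
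J(t,x;u)=\mu^{-1}\log\E\exp\Big\{\mu\int_t^Tl(s,X_s,u_s)\,ds+\mu g(X_T)\Big\}.
\end{equation}
Maximum principles for this criterion are due to Whittle \cite{W90}, Lim and Zhou \cite{LZ05} and Moon et al. \cite{MDB19}. The criterion can also be written through a quadratic \emph{backward SDE} (BSDE), as in El Karoui and Hamad\`ene \cite{EH03}. In that form the DPP was proved by Moon \cite{M21}, and the MP by Hu et al. \cite{HJX}.

Let $(\bar u,\bar X)$ be an optimal pair with adjoint processes $(p,q)$ and $(P,Q)$, and let $V$ be the value function. Dong and Shi \cite[Theorem 3.1]{DS25} proved that
\begin{equation}\label{old}
p_s=V_x(s,\bar X_s),\qquad q_s=V_{xx}(s,\bar X_s)\sigma(s,\bar X_s,\bar u_s),\qquad V_{xx}(s,\bar X_s)\le P_s .
\end{equation}
They assume $V\in C^{1,3}$ for the two equalities and $V\in C^{1,4}$ for the inequality, together with continuity of mixed derivatives. In \cite[Theorem 4.1]{DS26}, for bounded costs and without smoothness of $V$, they obtained
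\begin{equation}\label{jets}
\{p_s\}\times[P_s,\infty)\subseteq D_x^{2,+}V(s,\bar X_s),\qquad D_x^{2,-}V(s,\bar X_s)\subseteq\{p_s\}\times(-\infty,P_s].
\end{equation}
At second order, both results bound $V$ from above only. The inequality can be strict, as the portfolio example of \cite{DS25} shows. These results do not say how large the gap $P-V_{xx}$ is or when it vanishes. Nor does \eqref{jets} say whether $V$ is differentiable at $\bar X_s$.

We address these questions under (H1) and (H2) below, which are implied by the assumptions of \cite{DS26}, and for every real $\mu$. The results are as follows.
\begin{enumerate}
\item[(1)] Without smoothness of $V$, the gap satisfies a dissipation inequality, which links its values at any two times (Theorem \ref{main}). This bounds the gap from below and, in the directions reached by the noise, from above in the mean. When the noise reaches all directions, the equality $p_s=V_x(s,\bar X_s)$ holds in the classical sense, almost surely for all $s>t$. This covers degenerate systems whose value function has corners.
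\item[(2)] The gap vanishes in the directions reached by the noise if and only if $\tr[\sigma^\top(P\sigma-q)]=0$ along the optimal pair (Theorem \ref{equality}). Under a growth condition of order $\gamma<3$ on the cost, this happens if and only if $\bar u$ is deterministic. The threshold $3$ is sharp. Under quadratic growth in $L^2$, the control $\bar u$ is Malliavin differentiable, and the same trace bounds its Malliavin energy with a sharp constant.
\item[(3)] If $V\in C^{1,2}$ and $V_{xx}$ is bounded, then all of \eqref{old} holds, and the gap is exactly the potential of an increasing matrix process determined by the generalized Hamiltonian (Theorem \ref{identity}). This process can be singular.
\end{enumerate}

Several ideas in the proofs come from earlier work. For deterministic problems, differentiability along optimal trajectories is studied in \cite{CF91}, and Cannarsa et al. \cite{CFS} propagate subjets forward and superjets backward when the Hamiltonian is smooth. Federico et al. \cite{FFR} prove differentiability of semiconvex supersolutions of elliptic Bellman equations along the range of the diffusion coefficient. The directions treated here also include those generated through the drift. The reading of $p$ and $P$ as derivatives of the cost of a frozen control is classical; see Ma et al. \cite{MMT} for a recent account. We shift the noise and compensate by a Girsanov density, as in Bismut's approach to hypoellipticity \cite{B81} and Krylov's derivative estimates for value functions \cite{K90}. Dissipation inequalities were introduced by Willems \cite{W72}.

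Section 2 contains the assumptions, a reduction to a terminal cost, and a second-order expansion. Section 3 states and proves the three theorems. Section 4 gives applications, and Section 5 concludes.

$\mathit{Notations}$. The symbols $\la\cdot,\cdot\ra$, $|\cdot|$ and $\top$ stand for the Euclidean product, norm and transpose. $\mathcal S^n$ is the set of symmetric $n\times n$ matrices with its usual order. The $j$-th columns of $\sigma$ and $q$ are $\sigma_j$ and $q_j$. For processes, ``a.e.'' refers to $ds\otimes d\PP$. The constant $C$ may change from line to line.

\section{Problem statement and preliminaries}

Fix $0\le t<T$, $x\in\R^n$, $\mu\in\R$ and a nonempty compact set $U\subset\R^m$. Let $W$ be the canonical $d$-dimensional Brownian motion on $[t,T]$, with Wiener measure $\PP$ and augmented filtration $(\F_s)$. Write $\E_r=\E[\,\cdot\,|\F_r]$. The set $\mathcal U[s,T]$ consists of the $U$-valued processes that are progressively measurable for the augmented filtration of $W_\cdot-W_s$. We assume the following.

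\medskip
\noindent$(\mathbf{H1})$ The functions $f,\sigma,l,g$ are continuous, and $l,g$ are bounded.

\noindent$(\mathbf{H2})$ The functions $f,\sigma,l,g$ are twice differentiable in the state. Their first and second state derivatives are bounded, and Lipschitz in the state uniformly in $(s,u)$.
\medskip

Boundedness of $l$ is assumed in \cite{DS26} but not in \cite{DS25}. Some restriction of this kind is needed. For $dX=X\,dW$, $x\ne0$, $l(y)=\sqrt{1+y^2}$ and $\mu>0$, the cost \eqref{cost} is infinite.

Put $\varphi(a)=(e^{\mu a}-1)/\mu$, with $\varphi(a)=a$ if $\mu=0$. Then $\varphi$ is increasing, and \eqref{cost} reads $\varphi(J)=\E\,\varphi(\int l\,ds+g(X_T))$. This also defines $J$ for $\mu=0$.

\medskip
{\bf Problem (SR)}. Minimize $J(u):=J(t,x;u)$ over $\mathcal U[t,T]$, subject to \eqref{state}.
\medskip

The value function is $V(s,y)=\inf_{u\in\mathcal U[s,T]}J(s,y;u)$. Throughout, $(\bar u,\bar X)$ is an optimal pair for Problem (SR). A bar on a coefficient means evaluation at $(s,\bar X_s,\bar u_s)$. We set $A=\bar f_x$ and $B_j=(\bar\sigma_j)_x$.

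We shall use the \emph{augmented problem}, whose objects carry a hat. Its state is $\hat X=(X^0,X)$, where $dX^0=l\,ds$ and $X^0_t=0$. Its cost is $\E\,\hat g(\hat X_T)$, where $\hat g(y^0,y)=\varphi(y^0+g(y))$. Since $l$ and $g$ are bounded, we may cut off $\varphi$ smoothly outside a large interval in the definition of $\hat g$. The augmented problem is then a case of Problem (SR) with $\mu=0$ and $l=0$. It satisfies (H1) and (H2), and $\bar u$ is optimal for it. From $\varphi(a+b)=\varphi(a)+e^{\mu a}\varphi(b)$ we get
\begin{equation}\label{Vhat}
\hat V(s,y^0,y)=\varphi\big(y^0+V(s,y)\big)\quad\text{for }|y^0|\le (T-t)\sup|l|+1 .
\end{equation}
The classical risk-neutral theory (\cite[Chapter 4]{YZ99}, \cite[Chapter IV]{FS06}), applied to $\hat V$, gives the following.

\begin{mylem}\label{DPP}
The function $V$ is bounded and continuous. It is Lipschitz in the state uniformly in time, and $V(s,\cdot)-C|\cdot|^2$ is concave for a constant $C$ independent of $s$. Let $u\in\mathcal U[t,T]$, and let $X$ solve the state equation on $[r,T]$ with $X_r\in L^2(\F_r)$. Then
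\[
\varphi\Big(\int_r^sl(\rho,X_\rho,u_\rho)\,d\rho+V(s,X_s)\Big),\qquad s\in[r,T],
\]
is a submartingale. For $(u,X)=(\bar u,\bar X)$ it is a martingale.
\end{mylem}

The submartingale property holds equally for any Brownian motion that generates $(\F_s)$ under a probability equivalent to $\PP$. Set
\[
Y_s=V(s,\bar X_s),\qquad M_s=\exp\Big\{\mu\int_t^s\bar l\,dr+\mu Y_s\Big\}.
\]
By Lemma \ref{DPP} and martingale representation, there is an $\R^d$-valued process $Z$ with
\[
dY=-\big(\bar l+\tfrac\mu2|Z|^2\big)ds+\la Z,dW\ra,\qquad dM=\mu M\la Z,dW\ra .
\]
The martingale $M$ is bounded above and away from zero. Let $\bar\PP$ be the probability with density $M_T/M_t$. Its expectation and conditional expectations are written $\Eb$ and $\Eb_r$.

The adjoint equations are
\begin{equation}\label{adj1}
-dp=\Big[A^\top p+\bar l_x+\sum_j\big(B_j^\top q_j+\mu Z_j(q_j+B_j^\top p)\big)\Big]ds-q\,dW,\qquad p_T=g_x(\bar X_T),
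\end{equation}
and
\begin{equation}\label{adj2}
\begin{aligned}
-dP=\Big[&A^\top P+PA+\bar H_{xx}+\sum_j\big(B_j^\top PB_j+B_j^\top Q_j+Q_jB_j\big)\\
&+\mu\sum_j\big(Z_j(Q_j+B_j^\top P+PB_j)+(q_j+B_j^\top p)(q_j+B_j^\top p)^\top\big)\Big]ds-\sum_jQ_j\,dW^j,
\end{aligned}
\end{equation}
with $P_T=g_{xx}(\bar X_T)$. Here $H=l+\la p,f\ra+\sum_j\la q_j+\mu Z_jp,\sigma_j\ra$. For $d=1$ these are the equations of \cite{DS26}. We show below that $Z=\bar\sigma^\top p$, so they are also the equations of \cite{DS25}.

We next define the gap. Put
\begin{equation}\label{gap}
\begin{gathered}
e_s(z)=V(s,\bar X_s)+\la p_s,z\ra+\tfrac12\la P_sz,z\ra-V(s,\bar X_s+z),\\
\Gamma_s(\xi)=\liminf_{\eps\downarrow0,\ \xi'\to\xi}2\eps^{-2}e_s(\eps\xi').
\end{gathered}
\end{equation}
The function $\Gamma_s$ is lower semicontinuous and positively homogeneous of degree two. The lower limit may be taken over rational $\eps$ and $\xi'$, so $\Gamma_s$ is measurable. For $S\in\mathcal S^n$, the pair $(p_s,S)$ lies in $D_x^{2,+}V(s,\bar X_s)$ exactly when $\Gamma_s(\xi)\ge\la(P_s-S)\xi,\xi\ra$ for all $\xi$. Thus \eqref{jets} amounts to $\Gamma\ge0$. We also put
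\[
\Theta_s=P_s\bar\sigma_s-q_s\in\R^{n\times d},\qquad \Delta_s=\bar\sigma_s^\top\Theta_s\in\R^{d\times d}.
\]
The following transformation is that of Lim and Zhou \cite{LZ05}.

\begin{mylem}\label{reduction}
Equations \eqref{adj1} and \eqref{adj2} have a unique solution with $p,P$ bounded and continuous and $q,Q$ square integrable. The variable $\int_r^T(|Z|^2+|q|^2+|Q|^2)\,ds$ has moments of all orders, and its $\F_r$-conditional expectation is bounded. With $w=(1,p^\top)^\top$,
\begin{equation}\label{transform}
\begin{gathered}
\hat Z=MZ,\qquad \hat p=Mw,\qquad \hat q_j=M\big[(0,q_j^\top)^\top+\mu Z_jw\big],\\
\hat P=M\big[\operatorname{diag}(0,P)+\mu ww^\top\big].
\end{gathered}
\end{equation}
For $\hat z=(z^0,z)$ with $|\hat z|\le1$, and with deterministic constants in the error terms,
\begin{equation}\label{convert}
\hat e_s(\hat z)=M_se_s(z)\big(1+O(|\hat z|)\big)+O(|\hat z|^3).
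\end{equation}
In particular, $\hat\Gamma_s(\xi^0,\xi)=M_s\Gamma_s(\xi)$.
\end{mylem}

\begin{proof}
The adjoint equations of the augmented problem are Peng's linear BSDEs \cite{P90}, with bounded coefficients and bounded terminal values. The conditional $L^2$ estimate for BSDEs shows first that $\hat p$ is bounded and $\int\hat q\,dW$ is a BMO martingale. It then gives the same for $(\hat P,\hat Q)$. The martingale $\hat Y$ is bounded as well. The moment bounds follow from the energy inequality for BMO martingales.

Only $\hat g$ depends on $y^0$. On the relevant range, $\partial_0\hat g=e^{\mu(y^0+g)}$ and $\partial_0D\hat g=\mu D\hat g$. Hence the first component of $\hat p$ is $M$, and the first column of $\hat P$ solves the same linear BSDE as $\mu\hat p$. So \eqref{transform} defines $p$, $q$ and $P$. By It\^o's product rule and $dM=\mu M\la Z,dW\ra$, the equations for $\hat p,\hat P$ are equivalent to \eqref{adj1} and \eqref{adj2}. This gives existence, uniqueness and the bounds.

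Finally, let $a=z^0+V(s,\bar X_s+z)-V(s,\bar X_s)$ and $b=z^0+\la p_s,z\ra$. Both are $O(|\hat z|)$, and $b-a=e_s(z)-\frac12\la P_sz,z\ra$. Taylor's formula in \eqref{Vhat} gives
\[
\hat e_s(\hat z)=M_s\big[e_s(z)+\tfrac\mu2(b-a)(b+a)\big]+O(|\hat z|^3),
\]
which is \eqref{convert}.
\end{proof}

Let $\cH$ be the space of bounded adapted $\R^d$-valued step processes with deterministic break points. Let $\cH_0$ be the countable set of deterministic step functions with rational values and break points in $t+(T-t)\mathbb Q$. Let $\Phi$ be the invertible solution of
\[
d\Phi=A\Phi\,ds+\sum_jB_j\Phi\,dW^j,\qquad \Phi_t=I,
\]
and write $\Phi_{r,s}=\Phi_s\Phi_r^{-1}$. For $h\in\cH$, the linearized equation
\begin{equation}\label{linear}
d\eta=(A\eta+\bar\sigma h)\,ds+\sum_jB_j\eta\,dW^j,\qquad\eta_r=\xi,
\end{equation}
has the solution $\eta^{r,\xi,h}_s=\Phi_{r,s}\xi+\Phi_s\int_r^s\Phi_\rho^{-1}\bar\sigma_\rho h_\rho\,d\rho$. Write $\eta^h=\eta^{t,0,h}$. The space of \emph{directions reached by the noise} is
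\[
\cR_s=\Phi_s\operatorname{range}(\mathcal C_s),\qquad \mathcal C_s=\int_t^s\Phi_r^{-1}\bar\sigma_r(\Phi_r^{-1}\bar\sigma_r)^\top dr .
\]
Almost surely, for all $s$, the set $\{\eta^h_s:h\in\cH_0\}$ is dense in $\cR_s$. Also $\eta_s^h\in\cR_s$ for every $h\in\cH$.

Our perturbation shifts both the initial state and the noise, and leaves the process $\bar u$ unchanged. Fix $r\in[t,T]$, $\xi\in\R^n$, $\eps\in(0,1]$ and $h\in\cH$, with $h$ set to zero on $[t,r]$. Put
\[
W^\eps=W+\eps\int_t^\cdot h\,ds,\qquad L^\eps=\exp\Big\{-\eps\int_t^\cdot\la h,dW\ra-\frac{\eps^2}2\int_t^\cdot|h|^2ds\Big\},\qquad \PP^\eps=L^\eps_T\,\PP .
\]
Then $W^\eps$ is a $\PP^\eps$-Brownian motion. It generates $(\F_s)$, because $W$ can be recovered from it successively on the steps of $h$. Let $X^\eps$ solve the state equation on $[r,T]$ with control $\bar u$, noise $W^\eps$ and initial value $\bar X_r+\eps\xi$. Lemma \ref{DPP} applies to $X^\eps$ under $\PP^\eps$.

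Put $\delta=X^\eps-\bar X$ and $\eta=\eta^{r,\xi,h}$. The Burkholder--Davis--Gundy and Gronwall inequalities give, for every $N\ge2$,
\begin{equation}\label{moments}
\E_r\sup_{s\ge r}\big(|\delta_s|^N+|L^\eps_s-1|^N\big)\le C_r\eps^N,\qquad \E_r\sup_{s\ge r}|\delta_s-\eps\eta_s|^N\le C_r\eps^{2N}.
\end{equation}
Here and below, $C_r$ denotes a polynomial in $|\bar X_r|+|\xi|$ that does not depend on $\eps$. If $h=0$, then $\E_r\sup|\delta|^N\le C|\eps\xi|^N$.

\begin{mylem}\label{expansion}
Suppose $\mu=0$ and $l=0$, and let $\Pi=Y+\la p,\delta\ra+\frac12\la P\delta,\delta\ra$. Then $|g(X^\eps_T)-\Pi_T|\le C|\delta_T|^3$. Moreover, $\Pi-\int_r^\cdot a\,ds$ is a $\PP^\eps$-martingale on $[r,T]$, where
\begin{equation}\label{drift}
\begin{gathered}
a=\eps\la\bar\sigma^\top p-Z,h\ra+\eps\la\delta,\Theta h\ra+a^0,\\
|a^0|\le C(1+|q|+|Q|)\big(|\delta|^3+\eps|h||\delta|^2\big).
\end{gathered}
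\end{equation}
\end{mylem}

\begin{proof}
The first claim is Taylor's formula. Let $\tilde f=f(s,X^\eps,\bar u)-\bar f$ and $\tilde\sigma=\sigma(s,X^\eps,\bar u)-\bar\sigma$. Then
\[
d\delta=\big(\tilde f+\eps(\bar\sigma+\tilde\sigma)h\big)ds+\tilde\sigma\,dW .
\]
It\^o's formula and the adjoint equations give $d\Pi=\alpha\,ds+\la\beta,dW\ra$, with
\begin{align*}
\beta_j={}&Z_j+\la q_j,\delta\ra+\la p+P\delta,\tilde\sigma_j\ra+\tfrac12\la Q_j\delta,\delta\ra,\\
\alpha={}&\eps\la p+P\delta,(\bar\sigma+\tilde\sigma)h\ra\\
&+\Big[\la p,\tilde f-A\delta\ra+\sum_j\la q_j,\tilde\sigma_j-B_j\delta\ra-\tfrac12\la\bar H_{xx}\delta,\delta\ra\Big]+\la P\delta,\tilde f-A\delta\ra\\
&+\sum_j\Big[\la Q_j\delta,\tilde\sigma_j-B_j\delta\ra+\tfrac12\la P(\tilde\sigma_j-B_j\delta),\tilde\sigma_j+B_j\delta\ra\Big].
\end{align*}
By (H2), the last two lines are bounded in absolute value by $C(1+|q|+|Q|)|\delta|^3$. The drift of $\Pi$ under $\PP^\eps$ is $a=\alpha-\eps\la\beta,h\ra$. The terms $\eps\la p+P\delta,\tilde\sigma h\ra$ cancel in this difference, and \eqref{drift} follows. By Lemma \ref{reduction} and \eqref{moments}, $\int\la\beta,dW^\eps\ra$ is a true $\PP^\eps$-martingale.
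\end{proof}

\section{Main results}

The first theorem requires no regularity of $V$ beyond Lemma \ref{DPP}. The inequality $\Gamma\ge0$ in part (i) is the known relation \eqref{jets}; we recover it on the way.

\begin{mythm}\label{main}
Let (H1) and (H2) hold, and let $\bar u$ be optimal. Then $Z=\bar\sigma^\top p$ a.e., and the following statements are true.

{\rm(i)} Almost surely, $\Gamma_s\ge0$ for all $s$. Let $t\le r\le s\le T$ and $h\in\cH$, and let $\xi$ be $\F_r$-measurable with moments of all orders. Then $\eta=\eta^{r,\xi,h}$ satisfies
\begin{equation}\label{dissipation}
\Eb_r\,\Gamma_s(\eta_s)\le\Gamma_r(\xi)+2\,\Eb_r\int_r^s\la\eta_\rho,(P_\rho\bar\sigma_\rho-q_\rho)h_\rho\ra\,d\rho,\quad\PP\text{-a.s.}
\end{equation}

{\rm(ii)} Almost everywhere, $\la\Delta v,v\ra\ge0$ for all $v\in\R^d$. For every $s\in[t,T]$ and $h\in\cH$,
\begin{equation}\label{upper}
0\le\Eb\,\Gamma_s(\eta^h_s)\le(s-t)\,\Eb\int_t^s\la\Delta_rh_r,h_r\ra\,dr .
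\end{equation}

{\rm(iii)} Almost surely, for all $s\in[t,T]$ and all $\xi\in\cR_s$,
\[
\Gamma_s(\xi)<\infty\qquad\text{and}\qquad \frac{d}{d\eps}V(s,\bar X_s+\eps\xi)\Big|_{\eps=0}=\la p_s,\xi\ra .
\]
In particular, whenever $\cR_s=\R^n$, the function $V(s,\cdot)$ is differentiable at $\bar X_s$ and $p_s=V_x(s,\bar X_s)$.
\end{mythm}

\begin{proof}
For $h\in\cH$, define
\[
\cE(h)=\Eb\int_t^T\la\eta^h,\Theta h\ra\,ds,\qquad c(h)=\Eb\int_t^T|\la\eta^h,\Theta h\ra|\,ds .
\]
In Steps 1--3 we assume $\mu=0$ and $l=0$, so that $\bar\PP=\PP$. Then $V(s,X^\eps_s)$ is a $\PP^\eps$-submartingale with terminal value $g(X^\eps_T)$, and
\begin{equation}\label{ePi}
e_s(\delta_s)=\Pi_s-V(s,X^\eps_s).
\end{equation}

\emph{Step 1. First consequences of the expansion.} Take $h=0$, $\eps=1$ and $\xi=z$ in Lemma \ref{expansion}. By the conditional Cauchy--Schwarz inequality,
\[
V(r,\bar X_r+z)\le\E_rg(X^\eps_T)\le\Pi_r+C_0|z|^3,
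\]
with a deterministic constant $C_0$. By continuity, almost surely,
\begin{equation}\label{positive}
e^+_r(z):=e_r(z)+C_0|z|^3\ge0\qquad\text{for all }r\text{ and }z .
\end{equation}
Hence $\Gamma\ge0$. Next take $r=t$ and $\xi=0$. Lemma \ref{expansion} and \eqref{moments} give
\[
0\le\E^\eps g(X^\eps_T)-V(t,x)=\eps\,\E\int_t^T\la\bar\sigma^\top p-Z,h\ra\,ds+O(\eps^2).
\]
This holds for $h$ and $-h$, for every $h\in\cH$. So $Z=\bar\sigma^\top p$ a.e., and the first term of $a$ in \eqref{drift} vanishes. For general $r$ and $\xi$, H\"older's inequality and \eqref{moments} now yield
\begin{equation}\label{second}
\Big|\E^\eps_r\int_r^sa\,d\rho-\eps^2\,\E_r\int_r^s\la\eta,\Theta h\ra\,d\rho\Big|\le C_r\eps^3 .
\end{equation}
The same estimate holds with both integrands replaced by their absolute values. For $r=t$ and $\xi=0$ we obtain
\begin{equation}\label{costexp}
0\le\E^\eps g(X^\eps_T)-V(t,x)=\eps^2\cE(h)+O(\eps^3).
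\end{equation}
Thus $\cE$ is a nonnegative quadratic form on $\cH$.

\emph{Step 2. The dissipation inequality.} For deterministic $\eps$ and $\xi$, the submartingale property, \eqref{ePi} and \eqref{second} give
\begin{equation}\label{key}
\E_r\big[L^\eps_s\,e^+_s(\delta_s)\big]\le e_r(\eps\xi)+\eps^2\,\E_r\int_r^s\la\eta^{r,\xi,h},\Theta h\ra\,d\rho+C_r\eps^3 .
\end{equation}
Now let $\xi$ be as in (i). By taking the first suitable pair in a fixed enumeration, choose $\F_r$-measurable, rational-valued $\eps_k$ and $\xi_k$ with
\[
0<\eps_k\le2^{-k},\qquad|\xi_k-\xi|\le2^{-k},\qquad2\eps_k^{-2}e_r(\eps_k\xi_k)\le\Gamma_r(\xi)+2^{-k}.
\]
Pasting over a countable $\F_r$-measurable partition shows that \eqref{key} holds for $(\eps_k,\xi_k)$. Denote the corresponding processes by $\delta^k$ and $L^k$. By \eqref{moments},
\[
\sum_k\E_r\big(|\delta^k_s/\eps_k-\eta_s|^2+|L^k_s-1|^2\big)<\infty\quad\text{a.s.}
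\]
So $\delta^k_s/\eps_k\to\eta_s$ and $L^k_s\to1$ almost surely. Therefore
\[
\liminf_k2\eps_k^{-2}L^k_s\,e^+_s(\delta^k_s)\ge\Gamma_s(\eta_s).
\]
Multiply \eqref{key} by $2\eps_k^{-2}$. The conditional Fatou lemma applies to the left side, by \eqref{positive}. The integral term on the right is affine in $\xi_k$, so it converges. This proves \eqref{dissipation}.

\emph{Step 3. An estimate uniform in time.} Take $r=t$ and $\xi=0$. With $C_1$ large, put
\[
\Xi=C_1\sup_s|\delta_s|^3+\int_t^T|a|\,ds,\qquad \Sigma_s=\E^\eps_s\big[g(X^\eps_T)+\Xi\big]-V(s,X^\eps_s).
\]
The process $\Sigma$ is a continuous $\PP^\eps$-supermartingale. Lemma \ref{expansion}, \eqref{ePi} and \eqref{second} show that
\[
0\le e^+_s(\delta_s)\le\Sigma_s,\qquad \Sigma_t\le2\,\E^\eps\Xi\le2\eps^2c(h)+C\eps^3 .
\]
For any event $E$, we have $\PP(E)\le2\PP^\eps(E)+\PP(L^\eps_T<\frac12)\le2\PP^\eps(E)+C\eps^2$. The maximal inequality for nonnegative supermartingales therefore gives
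\begin{equation}\label{maximal}
\PP\Big(\sup_se^+_s(\delta_s)>\lambda\eps^2\Big)\le C\,\frac{c(h)+\eps}{\lambda}+C\eps^2,\qquad\lambda>0 .
\end{equation}
Take $\eps=2^{-k}$, let $\eta^{h,k}=2^k\delta$, and define
\[
F_{k,s}(\xi)=4^ke_s(2^{-k}\xi),\qquad S_k(h)=\sup_s|F_{k,s}(\eta^{h,k}_s)| .
\]
Then \eqref{moments} and \eqref{maximal} give
\begin{equation}\label{tight}
\begin{cases}
\sup_s|\eta^{h,k}_s-\eta^h_s|\to0\ \text{ a.s.},\\
(S_k(h))_{k\ge1}\text{ is bounded in probability},\\
S_k(h)\to0\ \text{ a.s., if }c(h)=0 .
\end{cases}
\end{equation}
For the last line, take $\lambda=2^{-k/2}$ and use the Borel--Cantelli lemma.

\emph{Step 4. General $\mu$ and $l$.} Apply Steps 1--3 to the augmented problem. By \eqref{transform}, the identity for $\hat Z$ gives $Z=\bar\sigma^\top p$. It follows that $\hat\Theta$ has first row zero and remaining rows $M\Theta$. The last $n$ components of $\hat\eta$ solve \eqref{linear}. Since $\hat\Gamma=M\Gamma$, Bayes' rule gives (i) for the original problem. It also gives $\hat\cE=M_t\cE$ and $\hat c=M_tc$. By \eqref{convert}, we have $e_s(z)\ge-C|z|^3$ for small $z$. Again by \eqref{convert}, statement \eqref{tight} holds for the original problem, with $\eta^{h,k}$ the last $n$ components of $\hat\eta^{h,k}$. From here on we work with the original problem.

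\emph{Step 5. Proof of (ii).} Let $s>t$, and split $(t,s]$ into intervals $I_1,\dots,I_N$ of equal length $\tau$. For $\alpha,\beta\in L^2(t,s;\R^n)$, the bilinear expression
\[
\tau^{-1}\sum_i\iint_{\rho'<\rho,\ \rho,\rho'\in I_i}\la\alpha_{\rho'},\beta_\rho\ra\,d\rho'd\rho
\]
is bounded in absolute value by $\|\alpha\|_{L^2}\|\beta\|_{L^2}$. As $N\to\infty$, it tends to $\frac12\int_t^s\la\alpha,\beta\ra\,d\rho$ for continuous $\alpha,\beta$, and hence for all $\alpha,\beta$. Apply this pathwise to $\alpha=\Phi^{-1}\bar\sigma h$ and $\beta=\Phi^\top\Theta h$. Dominated convergence gives
\begin{equation}\label{trace}
\lim_{N\to\infty}N\sum_{i=1}^N\cE(h1_{I_i})=\frac{s-t}2\,\Eb\int_t^s\la\Delta h,h\ra\,d\rho .
\end{equation}
The left side is nonnegative for every $h\in\cH$. Hence, a.e., $\la\Delta v,v\ra\ge0$ for all $v$. Since $\Gamma_t(0)=0$ and $\sqrt\cE$ is a seminorm, \eqref{dissipation} gives
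\begin{equation}\label{subadd}
\Eb\,\Gamma_s(\eta^h_s)\le2\cE(h1_{(t,s]})\le2N\sum_{i=1}^N\cE(h1_{I_i}).
\end{equation}
Letting $N\to\infty$ proves \eqref{upper}.

\emph{Step 6. Proof of (iii).} By Lemma \ref{DPP} and the boundedness of $P$, the functions $F_{k,s}+C|\cdot|^2$ are convex, with one constant $C$. Fix $h_1,\dots,h_N\in\cH_0$. A nonnegative sequence that is bounded in probability has an almost surely finite lower limit. So, almost surely, $\sum_i[S_k(h_i)+S_k(-h_i)]$ is bounded along some subsequence, which does not depend on $s$.

Let $\xi$ be a convex combination of the points $\pm\eta^{h_i}_s$. The same combination of the points $\eta^{\pm h_i,k}_s$ is a point $\xi_k$, and $\xi_k\to\xi$. By convexity, $F_{k,s}(\xi_k)$ is bounded above along the subsequence. Hence $\Gamma_s(\xi)<\infty$. There are countably many finite families in $\cH_0$, and for each $s$ one of them yields a spanning set of $\cR_s$. By homogeneity, almost surely, $\Gamma_s$ is finite on $\cR_s$ for all $s$.

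For $\xi\in\cR_s$ there are thus $\eps_k\downarrow0$ and $\xi_k\to\xi$ with $e_s(\eps_k\xi_k)=O(\eps_k^2)$. The function $V(s,\cdot)$ is Lipschitz and semiconcave. So its one-sided derivative at $\bar X_s$ in the direction $\xi$ exists, and it equals $\la p_s,\xi\ra$. The same holds for $-\xi$. Finally, a Lipschitz function on $\R^n$ that is G\^ateaux differentiable at a point is differentiable there.
\end{proof}

\begin{Remark}
With $h=0$, \eqref{dissipation} is the supermartingale inequality for $\Gamma_s(\Phi_s\xi)$ under $\bar\PP$. With $s=T$, it improves $\Gamma\ge0$ to
\[
\Gamma_r(\xi)\ge-2\,\Eb_r\int_r^T\la\eta^{r,\xi,h},\Theta h\ra\,d\rho\qquad\text{for every }h\in\cH .
\]
The right side involves only the optimal pair and its adjoint processes, and $\xi$ need not lie in the range of $\bar\sigma_r$.
\end{Remark}

We now ask when the gap vanishes. For a process $v$, put $\|v\|_1=\E\int_t^T|v|\,ds$ and $\|v\|_2^2=\E\int_t^T|v|^2ds$. For $\gamma>0$, consider the following growth condition.

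\medskip
\noindent$(\mathbf{G}_\gamma)$ There is $\kappa>0$ such that $J(u)-J(\bar u)\ge\kappa\|u-\bar u\|_1^\gamma$ for all $u\in\mathcal U[t,T]$ with $\|u-\bar u\|_1$ small enough.

\begin{mythm}\label{equality}
Let (H1) and (H2) hold, and let $\bar u$ be optimal. Consider the statements:
\begin{enumerate}
\item[\rm(a)] almost surely, $\Gamma_s=0$ on $\cR_s$ for all $s\in[t,T]$;
\item[\rm(b)] $\tr[\bar\sigma^\top(P\bar\sigma-q)]=0$ a.e.;
\item[\rm(c)] $\bar u$ agrees a.e. with a deterministic function of time.
\end{enumerate}

{\rm(i)} Statements (a) and (b) are equivalent, and (c) implies both. If (a) holds, then almost surely, for every $s$ with $\cR_s=\R^n$,
\begin{equation}\label{Taylor}
V(s,\bar X_s+z)=V(s,\bar X_s)+\la p_s,z\ra+\tfrac12\la P_sz,z\ra+o(|z|^2).
\end{equation}

{\rm(ii)} If $(\mathrm G_\gamma)$ holds for some $\gamma<3$, then (a), (b) and (c) are equivalent. This is false for $\gamma=3$.

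{\rm(iii)} Suppose that $J(u)-J(\bar u)\ge\kappa\|u-\bar u\|_2^2$, with $\kappa>0$, whenever $\|u-\bar u\|_2$ is small enough. Then $\bar u$ belongs to the Malliavin space $\mathbb D^{1,2}(L^2(t,T;\R^m))$, and
\begin{equation}\label{energy}
\|\bar u-\E\bar u\|_2^2\le\E\int_t^T\!\!\int_t^T|D_r\bar u_s|^2\,dr\,ds\le\frac1{2\kappa}\,\Eb\int_t^T\tr\big[\bar\sigma^\top(P\bar\sigma-q)\big]ds .
\end{equation}
The constant $1/(2\kappa)$ cannot be lowered.
\end{mythm}

\begin{proof}
(i) Since $\la\Delta v,v\ra\ge0$, statement (b) means that, a.e., $\la\Delta v,v\ra=0$ for all $v$. By \eqref{trace} and \eqref{subadd}, this is equivalent to $\cE=0$ on $\cH$.

Each of (a) and (b) implies that $\Gamma_r(\eta^h_r)=0$ a.s., for every $r$ and every $h\in\cH_0$. For (b) this is \eqref{upper}. We show that this property in turn implies both (a) and (b). Apply \eqref{dissipation} on $[r,T]$ with $\xi=\eta^h_r$ and with the step process $\lambda h'$, where $h'\in\cH$ and $\lambda\in\R$. Taking expectations gives
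\[
0\le\lambda\,\Eb\int_r^T\la\Phi_{r,s}\eta^h_r,\Theta_sh'_s\ra\,ds+\lambda^2\cE(h'1_{(r,T]}).
\]
The coefficient of $\lambda$ must vanish. Since $h'$ is arbitrary, $\Theta_s^\top\Phi_{r,s}\eta^h_r=0$ a.e. on $\{s>r\}$. Let $r\uparrow s$ through the rationals, and then vary $h\in\cH_0$. We find that, a.e., $\Theta_s^\top$ vanishes on $\cR_s$.

Hence $c(h)=0$ for all $h\in\cH$. This gives $\cE=0$, and so (b). By \eqref{tight}, it also gives $S_k(h)\to0$ a.s. Thus, almost surely, $\Gamma_s(\eta^h_s)=0$ for all $s$ and all $h\in\cH_0$. Lower semicontinuity of $\Gamma_s$ gives (a).

Suppose in addition that $\cR_s=\R^n$. The functions $F_{k,s}$ are uniformly semiconvex, and locally bounded below for large $k$. They tend to zero along sequences that converge to the points of a dense set. Every ball lies in the interior of the convex hull of finitely many such points. So the $F_{k,s}$ are locally uniformly bounded, and hence locally equi-Lipschitz. They therefore converge to zero locally uniformly. Every small $z\ne0$ has the form $2^{-k}\xi$ with $\frac12<|\xi|\le1$. Thus $e_s(z)=o(|z|^2)$, which is \eqref{Taylor}.

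Finally, suppose (c), and take $r=t$, $\xi=0$. The perturbed augmented state has, under $\PP^\eps$, the law that the optimal one has under $\PP$. The difference in \eqref{costexp} is then zero. So $\cE=0$, and (b) holds.

(ii) Let $h\in\cH$ be deterministic, and put $u^\eps(\omega)=\bar u(\omega-\eps\int_t^\cdot h\,ds)$. By the Cameron--Martin theorem, $u^\eps$ is admissible and $\|u^\eps-\bar u\|_2\to0$ as $\eps\to0$. We have $\bar u(W)=u^\eps(W^\eps)$. So, for the augmented problem, the expectation in \eqref{costexp} is $\varphi(J(u^\eps))$. Since $\varphi'(V(t,x))=M_t$,
\begin{equation}\label{shiftcost}
J(u^\eps)-J(\bar u)=\eps^2\cE(h)+O(\eps^3).
\end{equation}
Under (b) and $(\mathrm G_\gamma)$, it follows that $\|u^\eps-\bar u\|_1\le C\eps^{3/\gamma}$ for small $\eps$.

Choose $b$ with $1<b<3/\gamma$. The Cameron--Martin formula, H\"older's inequality and the boundedness of $U$ give, for large $N$,
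\begin{align*}
\|u^1-\bar u\|_1&\le\sum_{i=0}^{N-1}\|u^{(i+1)/N}-u^{i/N}\|_1=\sum_{i=0}^{N-1}\E\Big[L^{i/N}_T\int_t^T|u^{1/N}-\bar u|\,ds\Big]\\
&\le CN\|u^{1/N}-\bar u\|_1^{1/b}\le CN^{1-3/(b\gamma)}.
\end{align*}
The right side tends to zero, so $u^1=\bar u$. Fix $s$, and let $F=\int_t^s\bar u\,dr$. We have shown that $\E[(F-\E F)L^1_T]=0$ for every deterministic step function $h$. These exponentials are total in $L^2(\F_T)$, so $F$ is constant. Since $s$ is arbitrary, (c) holds.

For $\gamma=3$, take $n=d=1$, $f=0$, $\sigma=1$, $g=0$, $U=[-1,1]$ and $l(y,u)=|u-\sin y|^3$. Then (H1) and (H2) hold, $V=0$, and $\bar u=\sin\bar X$ is optimal and not deterministic. The derivative $\varphi'$ is bounded above and away from zero on bounded sets. So Jensen's inequality gives $(\mathrm G_3)$. Since $\bar l_x=\bar l_{xx}=0$, all adjoint processes vanish, and (b) holds.

(iii) Let $\bar u^{(N)}$ be the sum of the Wiener chaos components of $\bar u$ of order at most $N$; see \cite[Chapter 1]{N06}. Let $v$ be an $L^2(t,T;\R^m)$-valued Wiener polynomial of degree less than $N$, and let $h\in\cH$ be deterministic. The Cameron--Martin formula and Gaussian integration by parts give
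\[
\frac d{d\eps}\Big|_{\eps=0}\E\la u^\eps,v\ra_{L^2}=\E\Big\la\bar u,\,D_hv-v\int_t^T\la h,dW\ra\Big\ra_{L^2}=-\E\la D_h\bar u^{(N)},v\ra_{L^2}.
\]
By \eqref{shiftcost} and the growth assumption, the left side is at most $(\cE(h)/\kappa)^{1/2}\|v\|_2$ in absolute value. Since $D_h\bar u^{(N)}$ is a limit of such polynomials $v$, we get
\[
\kappa\|D_h\bar u^{(N)}\|_2^2\le\cE(h).
\]
Sum this over the orthonormal family $h=\tau^{-1/2}1_{I_i}\mathbf e_j$. Here the $I_i$ split $(t,T]$ into intervals of length $\tau$, and $(\mathbf e_j)$ is the standard basis of $\R^d$. Letting $\tau\to0$ and using \eqref{trace}, we obtain
\[
\kappa\,\E\int_t^T\!\!\int_t^T|D_r\bar u^{(N)}_s|^2\,dr\,ds\le\frac12\,\Eb\int_t^T\tr\Delta\,ds .
\]
Letting $N\to\infty$ gives $\bar u\in\mathbb D^{1,2}$ and the second inequality in \eqref{energy}. The first is the Gaussian Poincar\'e inequality.

For sharpness, take the example in (ii) with $\mu=0$ and $l=\kappa(u-\sin y)^2$. Then $J(u)-J(\bar u)=\kappa\|u-\bar u\|_2^2$, $q=0$, $P_s=2\kappa\,\E_s\int_s^T\cos^2\bar X_r\,dr$ and $D_r\bar u_s=1_{\{r\le s\}}\cos\bar X_s$. The last two members of \eqref{energy} both equal $\E\int_t^T(s-t)\cos^2\bar X_s\,ds$.
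\end{proof}

When $V$ is of class $C^{1,2}$, the gap can be computed exactly. Introduce the generalized Hamiltonian and the Bellman residual
\[
\begin{gathered}
G(s,y,u,p,P)=l+\la p,f\ra+\tfrac\mu2|\sigma^\top p|^2+\tfrac12\tr(\sigma\sigma^\top P),\\
R(s,y,u)=V_s(s,y)+G\big(s,y,u,V_x(s,y),V_{xx}(s,y)\big).
\end{gathered}
\]
In this case $V$ solves the Hamilton--Jacobi--Bellman equation classically, that is, $\min_{u\in U}R(s,y,u)=0$.

\begin{mythm}\label{identity}
Let (H1) and (H2) hold, and let $\bar u$ be optimal. Suppose that $V\in C^{1,2}([t,T]\times\R^n)$ and that $V_{xx}$ is bounded. Then $p_s=V_x(s,\bar X_s)$ for all $s$, almost surely, and
\[
R(s,\bar X_s,\bar u_s)=0,\qquad q_s=V_{xx}(s,\bar X_s)\bar\sigma_s\qquad\text{a.e.}
\]
There is a continuous, adapted, nondecreasing $\mathcal S^n$-valued process $K$, with $K_t=0$, such that
\begin{equation}\label{exact}
P_s-V_{xx}(s,\bar X_s)=\Eb_s\int_s^T\Phi_{s,r}^\top\,dK_r\,\Phi_{s,r},\qquad s\in[t,T].
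\end{equation}
It is determined by the following limit in probability, valid for all $\xi\in\R^n$ and $s\in[t,T]$:
\begin{equation}\label{K}
\int_t^s\la dK_r\Phi_r\xi,\Phi_r\xi\ra=\lim_{\eps\downarrow0}\frac2{\eps^2}\int_t^sR\big(r,X^{t,x+\eps\xi;\bar u}_r,\bar u_r\big)\,dr .
\end{equation}
Suppose further that $(\mathrm G_\gamma)$ holds for some $\gamma<3$ and that, almost surely, $\cR_s=\R^n$ for all $s>t$. Then $P_t=V_{xx}(t,x)$ if and only if $\bar u$ is deterministic.
\end{mythm}

\begin{proof}
By It\^o's formula, the submartingale in Lemma \ref{DPP} has drift $\varphi'(\int l+V)\,R$. Hence $R$ vanishes along the optimal pair. The bound $e_s(z)\ge-C|z|^3$ gives $p_s=V_x(s,\bar X_s)$. So $\Gamma_s$ is the quadratic form of the matrix $P_s-V_{xx}(s,\bar X_s)$, which we also denote by $\Gamma_s$.

Let $\tilde\Gamma=\Phi^\top\Gamma\Phi$. By \eqref{dissipation} with $h=0$, each process $\la\tilde\Gamma\xi,\xi\ra$ is a continuous nonnegative $\bar\PP$-supermartingale. It vanishes at $T$, and its supremum has moments of all orders. The Doob--Meyer theorem and polarization give a continuous nondecreasing matrix process $\tilde K$ such that $\tilde\Gamma+\tilde K$ is a $\bar\PP$-martingale. Put $dK=(\Phi^{-1})^\top d\tilde K\,\Phi^{-1}$. This gives \eqref{exact}.

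To identify $q$, fix rational $r$, $\xi\in\mathbb Q^n$ and $v\in\mathbb Q^d$, and let $\eta=\eta^{r,\xi,v}$. The process $\zeta=\Phi^{-1}\eta$ is absolutely continuous, with derivative $\Phi^{-1}\bar\sigma v$. Applying \eqref{dissipation} on subintervals of $[r,T]$ shows that
\[
\la\tilde\Gamma_s\zeta_s,\zeta_s\ra-2\int_r^s\la\eta,\Theta v\ra\,d\rho
\]
is a $\bar\PP$-supermartingale. Its finite variation part is therefore nonincreasing:
\[
2\la\eta,(\Gamma\bar\sigma-\Theta)v\ra\,ds\le\la dK\,\eta,\eta\ra .
\]
Compare absolutely continuous parts, and let $r\uparrow s$, so that $\eta_s\to\xi$. Almost everywhere, and for all rational $\xi$ and $v$,
\[
2\la\xi,(\Gamma_s\bar\sigma_s-\Theta_s)v\ra\le\la\dot K_s\xi,\xi\ra,
\]
where $\dot K$ is the density of the absolutely continuous part of $K$. The right side does not depend on $v$. Hence $\Gamma\bar\sigma=\Theta$, that is, $q=V_{xx}\bar\sigma$.

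We next prove \eqref{K}. Take $r=t$ and $h=0$, so that $X^\eps=X^{t,x+\eps\xi;\bar u}$ and $\eta=\Phi\xi$. Define $M^\eps$ as $M$, with $X^\eps$ in place of $\bar X$. Consider the increasing processes
\[
\mathcal A^\eps=\frac2{\eps^2}\int_t^\cdot M^\eps R(r,X^\eps,\bar u)\,dr,\qquad\mathcal A=\int_t^\cdot M\la dK\,\eta,\eta\ra .
\]
By It\^o's formula and \eqref{exact}, their potentials under $\PP$ are
\begin{align*}
\mathcal N^\eps_s&:=\E_s[\mathcal A^\eps_T-\mathcal A^\eps_s]=2\eps^{-2}\big(\E_s\,\hat g(\hat X^\eps_T)-\hat V(s,\hat X^\eps_s)\big),\\
\mathcal N_s&:=\E_s[\mathcal A_T-\mathcal A_s]=M_s\la\Gamma_s\eta_s,\eta_s\ra .
\end{align*}
Lemma \ref{expansion} for the augmented problem and Doob's inequality show that
\[
\sup_s\big|\mathcal N^\eps_s-2\eps^{-2}\hat e_s(\hat\delta_s)\big|\to0\quad\text{in }L^2 .
\]
The Hessian of $\hat V$ is bounded and continuous on the strip in \eqref{Vhat}. So Taylor's formula and \eqref{moments} give $\sup_s|\mathcal N^\eps_s-\mathcal N_s|\to0$ in $L^2$.

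The energy identity for continuous increasing processes gives $\|\mathcal A^\eps_T\|_{L^2}\le2\|\sup\mathcal N^\eps\|_{L^2}$, and likewise for $\mathcal A$. It also gives
\begin{align*}
\E|\mathcal A^\eps_T-\mathcal A_T|^2&=2\,\E\int_t^T(\mathcal N^\eps-\mathcal N)\,d(\mathcal A^\eps-\mathcal A)\\
&\le2\,\big\|\sup|\mathcal N^\eps-\mathcal N|\big\|_{L^2}\,\|\mathcal A^\eps_T+\mathcal A_T\|_{L^2}\longrightarrow0 .
\end{align*}
By Doob's inequality, $\mathcal A^\eps\to\mathcal A$ uniformly on $[t,T]$, in probability. Also $1/M^\eps\to1/M$ uniformly, in probability. Since $\mathcal A^\eps$ is increasing and $1/M$ is continuous,
\[
\int_t^s\frac{d\mathcal A^\eps}{M^\eps}\longrightarrow\int_t^s\frac{d\mathcal A}{M}\quad\text{in probability}.
\]
This is \eqref{K}.

Finally, if $\Gamma_t=0$, then the nonnegative supermartingales $\la\tilde\Gamma\xi,\xi\ra$ vanish identically. Theorem \ref{equality}(ii) then shows that $\bar u$ is deterministic. Conversely, if $\bar u$ is deterministic, Theorem \ref{equality}(i) gives $\Gamma_s=0$ for $s>t$. By continuity, $\Gamma_t=0$.
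\end{proof}

\begin{Remark}
Under the $C^{1,4}$ assumptions of \cite{DS25}, formula \eqref{K} reduces to $dK_s=R_{xx}(s,\bar X_s,\bar u_s)\,ds$. This is the nonnegative term discarded in the comparison argument of that paper. Its sign reflects the classical fact that pure second derivatives of a solution of a Bellman equation satisfy a one-sided linearized inequality. Section 4.2 shows that $K$ need not have a density.
\end{Remark}

\section{Applications}

\subsection{Kinetic systems}

The condition $\cR_s=\R^n$ can be checked without knowing $\bar u$. Split the state into blocks, $y=(y_1,\dots,y_N)$ with $y_i\in\R^{n_i}$, and split $f$ in the same way. The case $N=1$ below is that of noise which is nondegenerate near the initial point. The proof follows the usual probabilistic proof of H\"ormander's theorem \cite{B81}.

\begin{myprop}\label{kinetic}
Let (H1) and (H2) hold. Suppose that, near $(t,x)$ and for all $u\in U$:
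\begin{enumerate}
\item[\rm(1)] only the first $n_1$ rows of $\sigma$ are nonzero, and they have rank $n_1$;
\item[\rm(2)] $f_j$ does not depend on $y_i$ when $j\ge i+2$;
\item[\rm(3)] $\partial f_{i+1}/\partial y_i$ has rank $n_{i+1}$ for $1\le i<N$.
\end{enumerate}
Then, for every optimal pair, almost surely $\cR_s=\R^n$ for all $s\in(t,T]$. Hence, almost surely, $V(s,\cdot)$ is differentiable at $\bar X_s$ with gradient $p_s$, for all $s\in(t,T]$.
\end{myprop}

\begin{proof}
The kernels of $\mathcal C_s$ increase as $s\downarrow t$. By Blumenthal's zero-one law, their union is almost surely a deterministic subspace. Let $v$ belong to it, and put $\psi=(\Phi^{-1})^\top v$. There is a stopping time $\tau>t$ such that, on $[t,\tau)$, conditions (1)--(3) hold along $\bar X$ and $\bar\sigma^\top\psi=0$ a.e. By (1) and continuity, $\psi_1=0$ there. So $B_j^\top\psi=0$ for all $j$, and the equation
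\[
d\psi=-\Big(A-\sum_jB_j^2\Big)^\top\psi\,ds-\sum_jB_j^\top\psi\,dW^j
\]
reduces to $d\psi=-A^\top\psi\,ds$ on $[t,\tau)$. Suppose that $\psi_1=\dots=\psi_i=0$ there. By (2), the $i$-th block of this equation reads $(\partial f_{i+1}/\partial y_i)^\top\psi_{i+1}=0$. By (3), $\psi_{i+1}=0$. Thus $v=\psi_t=0$. The last claim follows from Theorem \ref{main}(iii).
\end{proof}

These conditions do not make $V$ differentiable everywhere. Take $U=\{-1,1\}$, $l=0$, $g(y)=g_0(y_2)$ with $g_0(z)=(1+z^2)^{-1}$, and
\[
dX^1=dW,\qquad dX^2=u\,(2+\tanh X^1)\,ds .
\]
Proposition \ref{kinetic} applies at every initial point. A constant control maximizes $|X^2_T|$ pathwise, so
\[
\varphi(V(s,y))=\E\,\varphi\Big(g_0\Big(|y_2|+\int_s^T\big(2+\tanh(y_1+W_r-W_s)\big)\,dr\Big)\Big).
\]
For every $s<T$, this function has a corner along $\{y_2=0\}$. In particular, the initial time must be excluded in Proposition \ref{kinetic}.

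\subsection{A bang-bang problem}

Let $\mu=0$, $l=0$, $U=[-1,1]$, $dX=u\,ds+dW$ and $g(y)=y^2/(1+y^2)$. Let $\psi$ be the odd function that equals $e^{-y}g'(y)$ for $y\ge0$, and put
\[
v(s,y)=e^{y-(T-s)/2}\,\E\,\psi(y+W_T-W_s),\qquad y\ge0 .
\]
The functions $v$ and $v_y$ are bounded and continuous, and $v_s+\frac12v_{yy}-v_y=0$ for $s<T$. Moreover $v\ge0$, $v(s,0)=0$, and $v_y(s,0)>0$ for $s<T$. It follows that
\[
V(s,y)=\frac12\int_s^Tv_y(r,0)\,dr+\int_0^{|y|}v(s,z)\,dz
\]
is a $C^{1,2}$ solution of $V_s+\frac12V_{xx}-|V_x|=0$ with $V(T,\cdot)=g$ and with bounded $V_{xx}$. By the verification theorem it is the value function. The feedback $\bar u=-\operatorname{sgn}\bar X$ is optimal, and its closed-loop equation has a strong solution by \cite{Z74}.

Here $R=uV_x+|V_x|$ and $X^{t,x+\eps;\bar u}=\bar X+\eps$. So, almost everywhere,
\[
R(r,\bar X_r+\eps,\bar u_r)=2V_x(r,\bar X_r+\eps)\,1_{\{-\eps<\bar X_r<0\}} .
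\]
Let $\ell^a$ be the jointly continuous local time of $\bar X$ at level $a$. By the occupation formula, the right side of \eqref{K} with $\xi=1$ is
\[
\lim_{\eps\downarrow0}\frac4{\eps^2}\int_{-\eps}^0\int_t^sV_x(r,a+\eps)\,d\ell^a_r\,da=2\int_t^sV_{xx}(r,0)\,d\ell^0_r .
\]
Theorem \ref{identity} gives
\[
P_s-V_{xx}(s,\bar X_s)=2\,\E_s\int_s^TV_{xx}(r,0)\,d\ell^0_r .
\]
The gap is positive for $s<T$, and it accumulates on a Lebesgue-null set of times. Since $K$ is singular, the $C^{1,4}$ assumptions of \cite{DS25} fail for this problem.

\subsection{Portfolio optimization with constraints}

Consider the factor model of Kuroda and Nagai \cite{KN02}, after the change of measure used in \cite[Section 4]{DS25}. The interest rate contributes only a deterministic term, which we omit. We allow a nonlinear excess return $a$ and a nonlinear factor drift $b$, both bounded and with three bounded continuous derivatives. The fraction of wealth held in the stock is confined to $U=[u_1,u_2]$. For $\mu>0$ the problem reads
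\[
dX=\big(b(X)-\mu\lambda u\big)ds+\Lambda\,dW,\qquad l(y,u)=\tfrac12(1+\mu)\nu u^2-u\,a(y),\qquad g=0 .
\]
Here $\Lambda\ne0$ is a constant row vector, $\nu>0$ is the variance rate of the stock, and $\lambda$ is its covariance rate with the factor. Assumptions (H1) and (H2) hold, and $\cR_s=\R$ for $s>t$.

The function $w=e^{\mu V}$ solves the uniformly parabolic semilinear equation
\[
w_s+\tfrac12|\Lambda|^2w_{xx}+\min_{u\in U}\big\{(b-\mu\lambda u)w_x+\mu lw\big\}=0,\qquad w(T,\cdot)=1 .
\]
This equation has a $C^{1,2}$ solution with bounded derivatives, and the verification theorem identifies it with $w$ \cite[Sections IV.3 and IV.4]{FS06}. So Theorem \ref{identity} applies.

Put $\kappa_0=(1+\mu)\nu$ and $\pi=(a+\mu\lambda V_x)/\kappa_0$. Let $u^*(s,y)$ be the projection of $\pi(s,y)$ onto $U$. Then $u^*$ is Lipschitz in $y$, and
\begin{equation}\label{Rport}
R=\frac{\kappa_0}2\big[(u-\pi)^2-(u^*-\pi)^2\big]\ge\frac{\kappa_0}2(u-u^*)^2 .
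\end{equation}
Hence the optimal portfolio is $\bar u_s=u^*(s,\bar X_s)$. For any admissible pair $(u,X)$, Gronwall's lemma gives the first inequality below, and It\^o's formula with \eqref{Rport} gives the second:
\[
\|u-\bar u\|_2^2\le C\|u-u^*(\cdot,X)\|_2^2\le C\big(J(u)-J(\bar u)\big).
\]
Thus $(\mathrm G_2)$ and the assumption of Theorem \ref{equality}(iii) hold.

By \eqref{Rport}, $R(s,\bar X_s+z,\bar u_s)\le Cz^2$, and
\[
2z^{-2}R(s,\bar X_s+z,\bar u_s)\longrightarrow\kappa_0\,\pi_x(s,\bar X_s)^2\,1_{\{u_1<\bar u_s<u_2\}}\qquad(z\to0),
\]
unless $\pi\in\{u_1,u_2\}$ and $\pi_x\ne0$ at $(s,\bar X_s)$. For each $s$, the exceptional states form a countable set. For $s>t$, the variable $\bar X_s$ has a density by Girsanov's theorem. So \eqref{K} can be evaluated by dominated convergence, and we obtain the following.

\begin{mythm}
In the constrained factor model above,
\[
P_s-V_{xx}(s,\bar X_s)=\Eb_s\int_s^Te^{2\int_s^rb'(\bar X_\rho)d\rho}\;\frac{\big(a'(\bar X_r)+\mu\lambda V_{xx}(r,\bar X_r)\big)^2}{(1+\mu)\nu}\;1_{\{u_1<\bar u_r<u_2\}}\,dr .
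\]
The optimal portfolio is Malliavin differentiable. It is deterministic if and only if $P_t=V_{xx}(t,x)$.
\end{mythm}

The unconstrained affine model of \cite[Section 4.3]{DS25} has unbounded costs, so it lies outside (H1). The square that separates the two ordinary differential equations computed there is the affine version of the integrand above.

\section{Concluding remarks}

For bounded costs and coefficients satisfying (H2), the one-sided relation between $P$ and $V$ is part of the dissipation inequality \eqref{dissipation}. From it and the underlying expansion we derived differentiability of $V$ along optimal trajectories in the directions reached by the noise. We also characterized the case of equality, and obtained an exact formula for the gap when $V\in C^{1,2}$ has a bounded Hessian. All statements include the risk-neutral case $\mu=0$.

Two questions are left open. First, when $\cR_s=\R^n$ we have shown that $\Gamma_s$ is finite. We have not shown that it is a quadratic form, except in the settings of Theorem \ref{equality}(a) and Theorem \ref{identity}. Second, the proofs use the boundedness of $l$ and $g$, and unbounded costs would call for exponential moment conditions.

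\end{document}
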